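\documentclass{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\rob}{rob}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sign}{sign}

\title{Robustness Is at Odds with Accuracy\\ Beyond Independent Gaussian Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tsipras et al.\ studied a task in which one feature matches the label with probability $p$ and many independent Gaussian features are weakly shifted by it. They proved that standard error $\delta$ forces robust accuracy at most $p\delta/(1-p)$ once an $\ell_\infty$ adversary can swap the class means.
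We determine the \emph{exact} high-dimensional trade-off, over all classifiers, for weak features that need not be Gaussian, independent, or shifted. The noise is a mixing Markov chain, and the label may affect its means, variances, correlations or any other local statistic.
For every budget $b/\sqrt n$, the whole accuracy--robustness frontier converges to that of a Gaussian problem whose attack set we identify.
This gives the exact budget at which the earlier bound becomes true, and shows that Gaussian noise is the most favorable noise of given Fisher information.
For larger vanishing budgets, the frontier of every such task is $p\min\{1,(\delta-\delta^*)/(1-p-\delta^*)\}$, where $\delta^*$ is the Bayes error.
\end{abstract}

\section{Introduction}
Accurate classifiers can fail under tiny perturbations of their inputs \citep{szegedy}, and training against these perturbations \citep{madry} tends to lower accuracy on clean data.
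\citet{tsipras} showed that such a loss can be forced by the data distribution.
Their task has one feature that equals the label $y=\pm1$ with probability $p$, and $d$ independent features with law $\N(\eta y,1)$, where $\eta$ is of order $1/\sqrt d$.
Their main theorem says that if the $\ell_\infty$ budget is $\eps\ge2\eta$, then every classifier with standard error at most $\delta$ has
\begin{equation}\label{eq:old}
\text{robust accuracy}\ \le\ \frac{p}{1-p}\,\delta .
\end{equation}

The proof rests on a special property of the task: subtracting $2\eta y$ turns the weak features of one class into an exact sample from the other.
It says nothing about smaller budgets and gains nothing from larger ones. It does not apply when the label changes a variance, or a correlation between neighboring features.
Later exact results on the trade-off also rely on Gaussian classes (Section~\ref{sec:related}).
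This leaves two questions. \emph{Do weak features always put robustness at odds with accuracy? If so, exactly how much robustness does each level of accuracy allow?}

\paragraph{Our contributions.}
We answer both questions, in the high-dimensional limit, when the weak features are a small label-dependent perturbation of a mixing Markov chain with positive densities.
Theorem~\ref{thm:main} identifies the limit of the entire frontier by matching upper and lower bounds. It has three explicit consequences.
\begin{itemize}
\item For budgets well above the scale of the signal, the frontier is universal. It is a straight line, in which the \emph{excess} error takes over the role of the error in~\eqref{eq:old} (Theorem~\ref{thm:line}).
\item Inequality~\eqref{eq:old} holds in the limit if and only if the budget reaches an explicit critical value. At every budget there is a closed-form replacement with a nearly matching lower bound (Theorem~\ref{thm:critical}). This contains the theorem of \citet{tsipras}, in every dimension.
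\item When the label shifts the features, no noise of the same Fisher information has a better frontier than Gaussian noise, and we characterize equality (Theorem~\ref{thm:best}).
\end{itemize}

\section{On the Exact Price of Robustness}
For a Borel classifier $f$, let $\err(f)=\Pr[f(x)\ne y]$. Let $\rob(f)$ be the probability that $f(x+\Delta)=y$ for all $\|\Delta\|_\infty\le\eps_n$, where $n$ indexes the size of the task. We study the frontier
\[
F_n(\delta)=\sup\{\rob(f):\err(f)\le\delta\}.
\]

\subsection{Weak features need not be Gaussian or independent}
\paragraph{The classification task.}
Fix $p\in[1/2,1)$ and $m\ge1$. The label $y$ is uniform on $\{\pm1\}$, and the input is $x=(x_1,z_1,\dots,z_n)$ with $z_i\in\R^m$.
The feature $x_1$ equals $y$ with probability $p$ and $-y$ otherwise.
Given $y$, the $mn$ weak features $z=(z_1,\dots,z_n)$ are independent of $x_1$ and have law $P_{n,y}$. We describe this law as noise plus a weak signal.

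\paragraph{The noise.}
The noise is a stationary Markov chain $(z_i)_{i\in\Z}$, to which expectations refer by default.
Let $\rho$ be the density of $z_0$, and write the density of $(z_0,z_1)$ as $\rho(z_0)\rho(z_1)e^{U(z_0,z_1)}$. We assume:
\begin{itemize}
\item[(A1)] $\rho$ is continuous and positive, $U$ is $C^1$, and $\E\|\nabla U(z_0,z_1)\|_1^2<\infty$.
\item[(A2)] For some $C$ and $\kappa<1$, $|\Cov(f(z_0),g(z_j))|\le C\kappa^j\|f\|_{L^2(\rho)}\|g\|_{L^2(\rho)}$ for all $f,g$ and $j\ge1$.
\end{itemize}
Independent noise is the case $U=0$, where any continuous positive density is allowed. The Gaussian AR(1) chain qualifies for every correlation in $(-1,1)$. Condition (A2) also holds whenever $U$ is bounded below.

\paragraph{Local statistics.}
A \emph{local} function is a square-integrable function of a finite window of consecutive sites $z_i$. Let $\tau_jf$ be $f$ with its window moved by $j$, and put
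\[
S_n(f)=\frac1{\sqrt n}\sum_j(\tau_jf-\E f),\qquad \ip fg=\sum_{j\in\Z}\Cov(f,\tau_jg)=\lim_n\E[S_n(f)S_n(g)].
\]
The first sum runs over the windows inside $[1,n]$. These statistics generalize the average of the weak features.
Let $\HH$ be the Hilbert space obtained from the local functions by removing null vectors and completing, and let $|\cdot|$ be its norm. In $\HH$, constants vanish and $\tau_jf=f$.

\paragraph{The signal.}
We express weakness by the usual condition of local asymptotic normality.
\begin{itemize}
\item[(A3)] There is a local $h$ with $|h|>0$ such that $P_{n,y}$ has a density $Z_{n,y}$ relative to the noise, and $\log Z_{n,y}-yS_n(h)+|h|^2/2\to0$ in probability under the noise.
\end{itemize}
The task of \citet{tsipras} with $\eta=a/\sqrt n$ has $h=az_0$.
Independent draws from any family of densities that is differentiable in quadratic mean at $\rho$, with parameter offset $ya/\sqrt n$, satisfy (A3) with $h$ equal to $a$ times the score \citep[Theorem~7.2]{vdv}.
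The label can also act only through dependence. If class $y$ is the unit-variance Gaussian AR(1) chain with correlation $ya/\sqrt n$, then each weak feature is independent of $y$, and expanding the density gives (A3) with white noise and $h=az_0z_1$.

\subsection{The whole frontier has a Gaussian limit}
\paragraph{The attack set.}
Let $\Sm$ be the set of bounded smooth local functions with bounded first and second derivatives. For $\psi\in\Sm$, put $\partial\psi=\sum_j\nabla_{z_0}\tau_j\psi$, a finite sum.
To first order, a budget $b/\sqrt n$ lets the adversary move $S_n(\psi)$ by $b\,\E\|\partial\psi\|_1$. We therefore define the closed, convex, symmetric set
\[
K=\{k\in\HH:\ \ip k\psi\le\E\|\partial\psi\|_1\ \text{ for all }\psi\in\Sm\}.
\]

\paragraph{The limit problem.}
Let $W$ be the standard Gaussian on $\HH$, that is, the centered Gaussian process with $\E[W(f)W(g)]=\ip fg$. Write $W+k$ for the process $f\mapsto W(f)+\ip kf$.
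In the limit problem the classifier sees $x_1$ and $W+yh$, and the adversary adds an element of $bK$. By symmetry it is enough to treat $x_1=+1$.
A \emph{rule} is a triple $(\varphi,c_+,c_-)$ of measurable $[0,1]$-valued functions such that
\begin{equation}\label{eq:rule}
c_+(W)\le\varphi(W+k)\le1-c_-(W)\quad\text{almost surely, for each }k\in bK.
\end{equation}
Here $\varphi$ is the probability of predicting $+1$, and $c_\pm$ is the probability of predicting $\pm1$ robustly. Set
\[
\err=p\,\E[1-\varphi(W+h)]+(1-p)\,\E\varphi(W-h),\qquad
\rob=p\,\E c_+(W+h)+(1-p)\,\E c_-(W-h),
\]
and let $F(\delta)$ be the largest value of $\rob$ among rules with $\err\le\delta$.

Put $\ell=\frac12\log\frac p{1-p}$, and let $\Phi$ be the standard normal distribution function. The error is minimized only by $\varphi^*=\mathbf 1\{W(h)>-\ell\}$, and its minimum is
\[
\delta^*=p\,\Phi(-|h|-\ell/|h|)+(1-p)\,\Phi(-|h|+\ell/|h|)<1-p.
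\]
Rules form a convex, weak-$*$ compact subset of $(L^\infty)^3$ on which $\err$ and $\rob$ are affine and continuous. So the maximum is attained, and $F$ is concave, nondecreasing and continuous on $[\delta^*,\infty)$.

We assume (A1)--(A3) from now on. The following theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}[Exact robustness--accuracy trade-off]\label{thm:main}
If $\sqrt n\,\eps_n\to b\in(0,\infty)$, then $F_n(\delta)\to F(\delta)$ for every $\delta>\delta^*$.
\end{theorem}

The upper bound applies to all Borel classifiers. The lower bound is approached by deterministic classifiers that use only $x_1$, one weak feature, and a number of statistics $S_n(\psi)$ that does not grow with $n$.

\paragraph{Why a central limit theorem is not enough.}
Without an adversary, $S_n(h)$ is asymptotically sufficient for the weak features. With one, statistics that carry no information about the label can still reveal an attack.
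The adversary must therefore control the full law of its output. The classifier, in turn, must withstand perturbations that depend on the entire input.
These two requirements lead to two different descriptions of the attack set. The key step, Lemma~\ref{lem:approx}, shows that they agree, and that the set is almost preserved by finite-rank approximations of the identity.

\section{Consequences of the exact frontier}
\paragraph{Weak features are never robust.}
Above the scale $1/\sqrt n$, the noise and the signal matter only through the Bayes error. We prove this in Appendix~\ref{app:line}.

\begin{theorem}[Universal frontier]\label{thm:line}
If $\eps_n\to0$ and $\sqrt n\,\eps_n\to\infty$, then for every $\delta>\delta^*$,
\[
F_n(\delta)\ \to\ p\,\min\Big\{1,\ \frac{\delta-\delta^*}{1-p-\delta^*}\Big\}.
\]
\end{theorem}

This is strictly below~\eqref{eq:old} for all $\delta<1-p$. For example, if $p=0.95$ and $|h|=1$, then $\delta^*\approx4.05\%$. Inequality~\eqref{eq:old} would allow an asymptotically Bayes-optimal classifier a robust accuracy of about $77\%$, whereas the true limit is $0$.

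\paragraph{The linear bound has an exact threshold.}
Define
\[
b_c=2\sup_{\psi\in\Sm}\frac{\ip h\psi}{\E\|\partial\psi\|_1},\qquad
r=\min_{k\in bK}|2h-k|,\qquad T(u)=\Phi\big(\Phi^{-1}(u)+r\big),
\]
with $0/0=0$ and $T(u)=1$ for $u\ge1$. By the definition of $K$, we have $r=0$ exactly when $b\ge b_c$. The next theorem and the examples after it are proved in Appendix~\ref{app:critical}.

\begin{theorem}[Critical budget]\label{thm:critical}
For all $b\in(0,\infty)$ and $\delta>\delta^*$,
\[
p\,T\Big(\frac{\delta-\delta^*}{1-p}\Big)\ \le\ F(\delta)\ \le\ T\Big(\frac{p\,\delta}{1-p}\Big).
\]
Moreover, $F(\delta)\le p\delta/(1-p)$ holds for all $\delta>\delta^*$ if and only if $b\ge b_c$.
\end{theorem}

Since $T$ is concave, the two bounds are within a factor of $2$ for $\delta\ge2\delta^*$.
For independent scalar noise and a centered $h=h(z_0)$,
\begin{equation}\label{eq:bc}
b_c=2\sup_{t\in\R}\frac{1}{\rho(t)}\Big|\int_t^\infty h\rho\,\Big| .
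\end{equation}
A shift by $\pm\eta=\pm a/\sqrt n$ has $h=-a\rho'/\rho$ and $b_c=2a$. So the threshold $2\eta$ is sharp for every such noise.
A change of Gaussian variance, $h=a(z_0^2-1)$, has $b_c=\infty$. So does the correlation example $h=az_0z_1$. For these two tasks,~\eqref{eq:old} fails at every budget of order $1/\sqrt n$, although Theorem~\ref{thm:line} still applies.

\paragraph{Recovering the theorem of Tsipras et al.}
Take any classifier for their task with parameters $d,\eta,\eps$. Apply it to $x_1$ and the $d$ normalized block sums of $n=dN$ features with law $\N(\eta y/\sqrt N,1)$.
Its error is unchanged, and its robust accuracy at budget $\eps/\sqrt N$ is at least the original one.
Let $N\to\infty$, with $a=\eta\sqrt d$ and $b=\eps\sqrt d$. Theorem~\ref{thm:main} shows that $F$ bounds their frontier in every dimension, and Theorem~\ref{thm:critical} gives~\eqref{eq:old} for $\eps\ge2\eta$.

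\paragraph{Gaussian noise is the most favorable.}
For $A=|h|$ and $B\ge0$, let $\Gamma_{A,B}$ be the least concave nondecreasing function on $[\delta^*,\infty)$ that lies above the points
\begin{equation}\label{eq:curve}
\Big(p\,\Phi(t-A)+(1-p)\Phi(-t-A),\ \ p\,\Phi(A-B-t)+(1-p)\Phi(A-B+t)\Big),\qquad t\in[-\infty,\infty].
\end{equation}
These are the error and robust accuracy of thresholding a single feature $\N(yA,1)$ under budget $B$.
For $m=1$, the score of a common shift of all features is
\[
\beta=-\partial_{z_0}\big[\log\rho(z_0)+U(z_{-1},z_0)+U(z_0,z_1)\big],
\]
and $|\beta|^2$ is the Fisher information per feature. The function $\partial\beta=\sum_j\partial_{z_0}\tau_j\beta$ is a row sum of the Hessian of the negative log-density of the noise. Appendix~\ref{app:best} proves the following.

\begin{theorem}[Extremal noise]\label{thm:best}
Let $m=1$, let $\rho$ and $U$ be $C^2$, and suppose $h=a\beta$ with $a>0$. For every $b\in(0,\infty)$ we have $F\le\Gamma_{a|\beta|,\,b|\beta|}$. The two functions coincide if and only if $\partial\beta\ge0$ everywhere.
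\end{theorem}

For independent noise, the condition says that $\rho$ is log-concave. Gaussian and logistic noise of equal Fisher information therefore have the same limiting frontier, while Cauchy noise has a strictly lower one near the Bayes error.

\section{Related work}\label{sec:related}
The closest work is \citet{tsipras}, whose Theorem~2.1 is~\eqref{eq:old}.
\citet{bhagoji} and \citet{pydi} express the optimal robust risk, which is one end of the frontier, through optimal transport. The former solve balanced Gaussian classes by projecting the mean onto the attack set, an idea we reuse for Theorem~\ref{thm:critical}.
\citet{dobriban} establish trade-offs for imbalanced Gaussian classes by combining isoperimetry with the Neyman--Pearson lemma. The one-dimensional step of Theorem~\ref{thm:best} is their argument.
\citet{mehrabi} compute frontiers of linear classifiers on Gaussian mixtures.

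For other distributions, \citet{bahmani} bounds the sum of the two risks from below. \citet{morris} bound the distance between robust and Bayes classifiers in terms of the budget, and \citet{zhang} give nonparametric minimax rates for the trade-off.
\citet{delgosha} locate a phase transition for $\ell_0$ attacks under general independent noise. \citet{barni} find the transport threshold for positive error exponents between memoryless sources.
We know of no earlier determination of the frontier over all classifiers for dependent, non-Gaussian weak features.

Our tools have classical sources. The upper bound adapts Le Cam's limits of experiments \citep{vdv}. Least favorable distributions and neighborhoods of size $1/\sqrt n$ are standard in robust statistics \citep{huber,rieder}.
The space $\HH$ is the fluctuation space of statistical mechanics \citep{spohn}.
The attack uses the flow of \citet{moser}, Lemma~\ref{lem:approx} is in the spirit of \citet{meyers}, and the classifier uses Gaussian smoothing, as in \citet{cohen}.

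\section{Conclusions and future directions}
The conflict between accuracy and robustness does not depend on the weak features being Gaussian, independent, or individually correlated with the label.
For mixing Markov noise, its exact size is determined by a vector $h$ and a convex set $K$, and for larger budgets by the Bayes error alone.

Our limit theorem comes without a rate. The function $F$ is explicit in the equality case of Theorem~\ref{thm:best}, but in general it is the value of an infinite-dimensional linear program. Rates of convergence, and an extension from chains to two-dimensional random fields, remain open.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We first show that $K$ is generated by moves of a single site. We then turn these moves into attacks, which gives the upper bound. Finally, we turn a rule into a classifier.

\paragraph{Standard facts.}
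By the Markov property, (A2) also bounds the covariance between a function of $(z_i)_{i\le0}$ and a function of $(z_i)_{i\ge j}$. In particular, averages of translates of a local function obey the law of large numbers.

A \emph{periodic family} is a sequence $f=(f_i)_{i\in\Z}$ of local functions that is periodic in $i$. We put $S_n(f)=n^{-1/2}\sum_i(\tau_if_i-\E f_i)$, again over windows inside $[1,n]$.
The covariances of these sums converge. They define a separable Hilbert space $\widetilde\HH\supseteq\HH$, in which the families with all $f_i\in\Sm$ are dense.
A stationary square-integrable sequence with exponentially decaying maximal correlations obeys the central limit theorem \citep{ibragimov}. Grouping terms by periods, we see that the $S_n(f)$ converge jointly to the standard Gaussian on $\widetilde\HH$.

Suppose that probability densities $Z_n$ relative to the noise satisfy
\begin{equation}\label{eq:lan}
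\log Z_n=S_n(k)-|k|^2/2+o_P(1)
\end{equation}
for a periodic family $k$. By Le Cam's first and third lemmas \citep[Chapter~6]{vdv}, the $Z_n$ are uniformly integrable, convergence in probability carries over to the tilted laws, and under those laws $S_n(f)\Rightarrow\N(\ip fk,|f|^2)$.

By the Cameron--Martin theorem \citep{bogachev}, $W+k$ has density $\mathcal E_k=e^{W(k)-|k|^2/2}$ relative to $W$.
For bounded $\varphi$, the map $k\mapsto\varphi(W+k)$ is continuous into $L^1$.
The laws of $W+k$ and $W+k'$ are within $|k-k'|$ in total variation.

\subsection{The attack set is generated by single-site moves}
Let $\pi_I$ be the noise density on a window $I$, and write $\pi_L=\pi_{[1,L]}$. It is the product of the factors $\rho(z_i)$ and $e^{U(z_i,z_{i+1})}$ inside the window.

A \emph{push} is a continuous, compactly supported map $w:(\R^m)^I\to\R^m$, where $I\supseteq\{-1,0,1\}$, that has a continuous derivative in $z_0$ and satisfies $\|w\|_\infty\le\pi_I$ pointwise.
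Its \emph{velocity} is $v=w/\pi_I$, and its \emph{score} is the bounded local function $k_w=-\dv_{z_0}w/\pi_I$.
Let $K_0$ be the closed convex hull of the scores in $\HH$, and let $J(\psi)=\sup_{k\in K_0}\ip k\psi\in[0,\infty]$ for $\psi\in\HH$.

The density on a larger window is $\pi_I$ times a factor that does not involve $z_0$. Hence $k_w$ has mean zero given $(z_i)_{i\neq0}$, and integration by parts in $z_0$ gives
\begin{equation}\label{eq:ibp}
\ip{k_w}\psi=\E[v\cdot\partial\psi]\qquad(\psi\in\Sm).
\end{equation}
Velocities approximate $\sign(\partial\psi)$ in $L^1$. Therefore $J(\psi)=\E\|\partial\psi\|_1$ for $\psi\in\Sm$, and $K_0\subseteq K$.

\begin{lemma}\label{lem:approx}
For every $g\in\HH$ and $\lambda>0$ there is a finite-rank operator $R$ on $\HH$ with range in $\Sm$ such that $\|R\|\le1$, $|Rg-g|\le\lambda$, $|R^*g-g|\le\lambda$, and
\[
J(R\psi)\le J(\psi)+\lambda|\psi|\qquad\text{for all }\psi\in\HH.
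\]
Consequently $K=K_0$.
\end{lemma}

\begin{proof}
We pass to a long window, smooth there, and return to $\HH$. Write $\|\cdot\|$ for the norm of $L^2(\pi_L)$, and define $\iota_L:L^2(\pi_L)\to\HH$ by $\iota_Lf=f/\sqrt L$.

\emph{Step 1: $\|\iota_L\|\le1+o(1)$ and $\|\iota_L^*g\|\to|g|$ as $L\to\infty$.}
Let $M=L+\lceil\sqrt L\rceil$. For $f\in L^2(\pi_L)$, split $\sum_{j=1}^n\tau_jf$ into residue classes modulo $M$.
Within a class, windows that are $i$ steps apart are at distance at least $i\sqrt L$. Each class sum therefore has variance at most
\[
(n/M+1)\Big(1+2C\sum_{i\ge1}\kappa^{i\sqrt L}\Big)\|f\|^2 .
\]
Adding the $M$ standard deviations and letting $n\to\infty$ gives $|f|^2\le(1+o(1))L\|f\|^2$, uniformly in $f$.
If $g$ is local, then $\iota_LS_L(g)=(1-O(1/L))g$ and $\|S_L(g)\|\to|g|$. Pairing $\iota_L^*g$ with $S_L(g)$ gives $\liminf\|\iota_L^*g\|\ge|g|$. This extends to all $g\in\HH$ by density.

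\emph{Step 2: passing to a window.}
For $f\in L^2(\pi_L)$, let $V(f)$ be the supremum of $-\int f\dv w$ over $w=(w_1,\dots,w_L)\in C_c^\infty(\R^{mL};\R^{mL})$ with $\|w\|_\infty\le\pi_L$. We claim that
\begin{equation}\label{eq:window}
V(\iota_L^*\psi)\le\sqrt L\,J(\psi)+C'|\psi|,
\end{equation}
with $C'$ independent of $L\ge2$. With $k_i=-\dv_{z_i}w_i/\pi_L$, we have
\[
-\int(\iota_L^*\psi)\dv w=L^{-1/2}\sum_{i=1}^L\ip\psi{k_i}.
\]
For $1<i<L$, the map $w_i$ is a translate of a push, so $k_i\in K_0$.
For $i=L$, take a continuous cutoff $0\le\chi\le1$ of compact support. Then $w_L\,\rho(z_{L+1})e^{U(z_L,z_{L+1})}\chi(z_{L+1})$ is a translate of a push. Its score is $\chi(z_{L+1})(k_L-e_L)$, where
\[
e_L=(w_L/\pi_L)\cdot\nabla_{z_L}U(z_L,z_{L+1}).
\]
Letting $\chi\uparrow1$ shows that $k_L-e_L\in K_0$.
By (A1), the $L^2$ norm of $e_L$ is bounded independently of $w$ and $L$. Its window has length $L+1$, so Step~1 gives $|e_L|=O(\sqrt L)$.
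The case $i=1$ is symmetric, and~\eqref{eq:window} follows.

\emph{Step 3: smoothing.}
Fix $L$ and $\theta\in(0,1)$. Take $\chi\in C_c^\infty(\R^{mL})$ with $0\le\chi\le1$ and $\|\nabla\chi\|_1\le\theta$ pointwise, equal to $1$ on a large ball.
Take an even mollifier $\zeta$ whose support is so small that $\pi_L(u)\le(1+\theta)\pi_L(u')$ whenever $u\in\operatorname{supp}\chi$ and $u-u'\in\operatorname{supp}\zeta$.
Put $G_0f=\chi\,(\zeta*f)$. By Jensen's inequality,
\[
\int_{\operatorname{supp}\chi}(\zeta*f)^2\pi_L\le(1+\theta)\|f\|^2 .
\]
For $w$ as in Step~2, we have $\int\chi w\cdot\nabla(\zeta*f)=-\int f\dv(\zeta*(\chi w))$ and $\|\zeta*(\chi w)\|_\infty\le(1+\theta)\pi_L$.
Taking the supremum over $w$ gives $\E[\chi\|\nabla(\zeta*f)\|_1]\le(1+\theta)V(f)$. The term $(\zeta*f)\nabla\chi$ of $\nabla G_0f$ contributes at most $2\theta\|f\|$.

Now replace the kernel $\zeta(u-u')$ by $\zeta(u-[u'])$, where $[u']$ is the nearest point of a grid. The resulting operator $G$ has finite rank and range in $C_c^\infty$.
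Since $\pi_L$ is bounded below on compact sets, a fine enough grid ensures $|Gf-G_0f|+\|\nabla(Gf-G_0f)\|_1\le\theta\|f\|$ pointwise, for all $f$. Thus
\begin{equation}\label{eq:smooth}
\|G\|\le1+2\theta,\qquad \E\|\nabla Gf\|_1\le(1+\theta)V(f)+3\theta\|f\|.
\end{equation}
For the single function $f=\iota_L^*g$, a large ball and a narrow mollifier also give $\|Gf-f\|\le2\theta\|f\|$.

\emph{Step 4: returning to $\HH$.}
For $f\in C_c^\infty(\R^{mL})$, stationarity and the triangle inequality give $J(\iota_Lf)\le L^{-1/2}\E\|\nabla f\|_1$.
By~\eqref{eq:window} and~\eqref{eq:smooth}, the operator $R_0=\iota_LG\iota_L^*$ satisfies
\[
J(R_0\psi)\le(1+\theta)J(\psi)+O(L^{-1/2})|\psi|.
\]
As $L\to\infty$ and $\theta\to0$, we have $\|R_0\|\le1+o(1)$ and $\ip{R_0g}g\to|g|^2$.
Take $R=R_0/\max\{1+\theta,\|R_0\|\}$. Both $|Rg-g|^2$ and $|R^*g-g|^2$ are at most $2|g|^2-2\ip{Rg}g$, which tends to $0$.

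Finally, let $k\in K$ and $g\in\HH$. Since $Rg\in\Sm$, we have $\ip k{Rg}\le J(Rg)\le J(g)+\lambda|g|$. Letting $\lambda\to0$ gives $\ip kg\le J(g)$. Hence $k\in K_0$ by the separation theorem.
\end{proof}

\subsection{No classifier beats the limit problem}
In this subsection $W$ is the standard Gaussian on the larger space $\widetilde\HH$.
Fix an orthonormal basis $e_1,e_2,\dots$ of $\widetilde\HH$ made of periodic families with members in $\Sm$. Identify $W$ and vectors of $\widetilde\HH$ with their coordinate sequences, and put $\mathbf S_n=(S_n(e_1),S_n(e_2),\dots)$.

For measurable $u_n:\R^{mn}\to[0,1]$, write $u_n\rightharpoonup\varphi$ if $\E[u_n\,g(\mathbf S_n)]\to\E[\varphi(W)g(W)]$ for every bounded Lipschitz function $g$ of finitely many coordinates. Such limits preserve inequalities.

\begin{lemma}\label{lem:weak}
Every sequence $u_n$ has a subsequence with a $[0,1]$-valued limit $\varphi$. If $u_n\rightharpoonup\varphi$ and the densities $Z_n$ satisfy~\eqref{eq:lan}, then $\E[u_n\,g(\mathbf S_n)Z_n]\to\E[\varphi(W+k)g(W+k)]$ for every $g$ as above.
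\end{lemma}

\begin{proof}
The measures $E\mapsto\E[u_n\mathbf 1\{\mathbf S_n\in E\}]$ on $\R^{\mathbb N}$ are dominated by the laws of $\mathbf S_n$, so they are tight. Any subsequential limit is dominated by the law of $W$, and $\varphi$ is its density.

For the second claim, uniform integrability lets us replace $Z_n$ by $\min\{e^{S_n(k)-|k|^2/2},M\}$, with a limiting error that vanishes as $M\to\infty$.
This is a Lipschitz function of $S_n(k)$. We may therefore replace $S_n(k)$ by $\sum_{j\le N}\ip k{e_j}S_n(e_j)$, with a limiting error that vanishes as $N\to\infty$.
The definition of $\rightharpoonup$ now applies. Letting $N\to\infty$ and then $M\to\infty$ gives the limit $\E[\varphi(W)g(W)\mathcal E_k]$, as claimed.
\end{proof}

For a Markov kernel $Q$ that sends $z$ to $z'$, write $Qu(z)=\E[u(z')\mid z]$.

\begin{lemma}\label{lem:attack}
Let $k$ be a convex combination of scores of pushes, and let $t>0$. There are Markov kernels $Q_n$ that move no coordinate by more than $(t+o(1))/\sqrt n$, such that $u_n\rightharpoonup\varphi$ implies $Q_nu_n\rightharpoonup\varphi(\cdot+tk)$, along any subsequence.
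\end{lemma}

\begin{proof}
When kernels are composed, their displacement bounds add and their shifts add. So assume that $k=k_w$ for one push with window $I$. Put $s=t/\sqrt n$ and $c=\sup_z|k(z)|$, and take $n$ so large that $sc<1$.

\emph{One window.}
Convolve $\pi_I$ and $w$ with the same compactly supported mollifier, obtaining $\bar\pi$ and $\bar w$. Then $\|\bar w\|_\infty\le\bar\pi$ and $|\dv_{z_0}\bar w|\le c\bar\pi$.
For $0\le\sigma\le s$, the densities $\bar\pi_\sigma=\bar\pi-\sigma\dv_{z_0}\bar w$ are at least $(1-sc)\bar\pi$. They solve the continuity equation for the smooth, compactly supported velocity field $\bar w/\bar\pi_\sigma$, which acts on $z_0$ alone.
Its flow carries $\bar\pi$ to $\bar\pi_s$ and moves $z_0$ by at most $s/(1-sc)$ in $\ell_\infty$.
As the mollifier shrinks, a weak limit of these couplings is a coupling of $\pi_I$ and $(1+sk)\pi_I$ that changes only $z_0$, with the same bound.
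Disintegrate it into a kernel, and let the kernel be the identity on the exceptional null set.

\emph{One residue class.}
Let $M$ be the length of $I$, and fix $j\in\{1,\dots,M\}$. Apply this kernel independently in the disjoint windows $I+i\subseteq[1,n]$ with $i\equiv j\pmod M$. Call the result $Q_n^{j}$.

Given the unmoved sites, the moved sites are independent under the noise, and the law of each depends only on its two neighbors.
So the output $z'$ has density $Z_n=\prod_i(1+s\,\tau_ik)$ relative to the noise.
Let $k^j$ be the periodic family equal to $tk$ for $i\equiv j$ and to $0$ otherwise. The $\tau_ik$ in this class are centered and orthogonal, so $|k^j|^2=t^2\E[k^2]/M$.
A second-order expansion of the logarithm and the law of large numbers give~\eqref{eq:lan} for $k^j$.

Next let $f$ be a periodic family with members in $\Sm$. Each difference $\tau_if_i(z')-\tau_if_i(z)$ is $O(n^{-1/2})$.
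Given $z$, differences more than a fixed distance apart are independent. Their conditional means are local functions with windows of bounded length.
By (A2), $S_n(f)(z')-S_n(f)(z)$ has variance $O(1/n)$, so it equals a deterministic number plus $o_P(1)$.
Since $S_n(f)(z)\Rightarrow\N(0,|f|^2)$ and $S_n(f)(z')\Rightarrow\N(\ip f{k^j},|f|^2)$, that number tends to $\ip f{k^j}$.
Lemma~\ref{lem:weak} now gives
\[
\E[(Q^j_nu_n)\,g(\mathbf S_n)]=\E\big[u_n(z')\,g(\mathbf S_n(z')-k^j)\big]+o(1)\ \to\ \E[\varphi(W+k^j)g(W)].
\]

\emph{All classes.}
Compose $Q_n^1,\dots,Q_n^M$. Each site moves at most once, and $\sum_jk^j=tk$.
\end{proof}

\begin{lemma}\label{lem:upper}
If $\sqrt n\,\eps_n\to b\in(0,\infty]$, then $\limsup F_n(\delta)\le F(\delta)$. For $b=\infty$, the set $bK$ in~\eqref{eq:rule} is read as the closure of $\bigcup_{t>0}tK$.
\end{lemma}

\begin{proof}
Take classifiers $f_n$ with error at most $\delta$, along a subsequence on which $\rob(f_n)$ tends to the limit superior.
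For $s=\pm1$, let $u_n^s$ be the indicator of $\{z:f_n(s,z)=s\}$. Let $c^s_{n,\pm}(z)$ indicate that $f_n(s,\cdot)=\pm s$ on the whole $\eps_n$-ball around $z$. These sets are co-analytic, hence Lebesgue measurable. Ignoring perturbations of $x_1$, we have
\begin{align*}
\err(f_n)&=\tfrac12\sum_s\E\big[p(1-u_n^s)Z_{n,s}+(1-p)u_n^sZ_{n,-s}\big],\\
\rob(f_n)&\le\tfrac12\sum_s\E\big[p\,c^s_{n,+}Z_{n,s}+(1-p)c^s_{n,-}Z_{n,-s}\big].
\end{align*}
Pass to a subsequence on which the six sequences of indicators have limits $\varphi^s,c^s_\pm$.

For $t<b$ and $k,Q_n$ as in Lemma~\ref{lem:attack}, we have $c^s_{n,+}\le Q_nu_n^s\le1-c^s_{n,-}$ for large $n$.
Hence $c_+^s\le\varphi^s(\cdot+tk)\le1-c_-^s$ almost surely.
The vectors $tk$ are dense in $bK$ by Lemma~\ref{lem:approx}, so~\eqref{eq:rule} follows by $L^1$ continuity.

Integrate out the component of $W$ orthogonal to $\HH$. This commutes with shifts in $\HH$, so we obtain two rules.
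Reflect the rule for $s=-1$ by $W\mapsto-W$, and average it with the other.
By Lemma~\ref{lem:weak} with $k=\pm h$ and $g=1$, the resulting rule has $\err\le\delta$ and $\rob\ge\lim\rob(f_n)$.
\end{proof}

\subsection{Every rule is approached by classifiers}\label{app:lower}
Let $b<\infty$, and let $W$ again be the standard Gaussian on $\HH$. Fix a rule $(\varphi,c_+,c_-)$ with values $\err$ and $\rob$, and fix $\lambda\in(0,1)$.

\paragraph{Reduction to finitely many statistics.}
Take $R$ from Lemma~\ref{lem:approx} with $g=h$, and set $R_1=(1-\lambda)R$. Then $|R_1^*h-h|\le\lambda':=\lambda(1+|h|)$.
The support function of $R_1^*K$ is at most $J+\lambda|\cdot|$. By separation, every point of $R_1^*(bK)$ is within $b\lambda$ of $bK$.

Let $\psi_1,\dots,\psi_N\in\Sm$ be an orthonormal basis of the range of $R$. For $k\in\HH$ and $\xi\in\R^N$, put
\[
\Pi k=(\ip k{\psi_l})_{l\le N},\qquad \Lambda\xi=\sum_l\xi_lR_1^*\psi_l,\qquad D=(\mathrm{Id}-R_1^*R_1)^{1/2}.
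\]
Then $\Lambda\Pi=R_1^*$, $\Lambda\Lambda^*=R_1^*R_1$, and $D\ge\sqrt\lambda\,\mathrm{Id}$.
Since $D-\mathrm{Id}$ has finite rank, the process $DW:f\mapsto W(Df)$ has a law equivalent to that of $W$.
The laws of $DW+k$ and $DW+k'$ are within $|k-k'|/\sqrt\lambda$ in total variation.

For $u\in\{\varphi,c_+,c_-\}$, define $\tilde u(\xi)=\E\,u(DW+\Lambda\xi)$. These are Lipschitz functions on $\R^N$.
For $k\in bK$, the vector $\Lambda\Pi k$ is within $b\lambda$ of a point of $bK$. Applying~\eqref{eq:rule} at that point gives
\begin{equation}\label{eq:finite}
\tilde c_+(\xi)-b\sqrt\lambda\ \le\ \tilde\varphi(\xi+\Pi k)\ \le\ 1-\tilde c_-(\xi)+b\sqrt\lambda\qquad(\xi\in\R^N,\ k\in bK).
\end{equation}
If $\xi\sim\N(\pm\Pi h,I_N)$ is independent of $W$, then $DW+\Lambda\xi$ has the law of $W\pm R_1^*h$. So $\E\tilde u(\xi)$ is within $\lambda'$ of $\E u(W\pm h)$.

\paragraph{The classifier.}
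Let $\xi_n=(S_n(\psi_l))_{l\le N}$. Let $\omega$ be the first coordinate of $z_1$, transformed by its distribution function under the noise. It is uniform on $[0,1]$ under the noise, and uniformly continuous in $z$.
With $s=\sign(x_1)$, define
\[
f_n(x)=\begin{cases}s&\text{if }\omega\le\tilde\varphi(s\xi_n),\\-s&\text{otherwise.}\end{cases}
\]
Dropping the first $n^{1/4}$ terms of each sum and using (A2) shows that $\omega$ is asymptotically independent of $(\xi_n,S_n(h))$ under the noise.
By Le Cam's third lemma, under $P_{n,y}$ the pair $(\omega,\xi_n)$ converges to a uniform variable and an independent $\N(y\Pi h,I_N)$ vector.
Thus $\lim\err(f_n)\le\err+\lambda'$.

\paragraph{Its robustness.}
For a unit vector $u\in\R^N$, put $\psi_u=\sum_lu_l\psi_l$. Taylor's formula gives, uniformly in $u$ and in $\|\Delta\|_\infty\le\eps_n$,
\[
u\cdot\big(\xi_n(z+\Delta)-\xi_n(z)\big)\le\sqrt n\,\eps_n\cdot\frac1n\sum_i\|\tau_i\partial\psi_u\|_1+O\big(\sqrt n\,\eps_n^2+\eps_n/\sqrt n\big),
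\]
where the sum omits $O(1)$ sites at each end.
The average converges in probability to $J(\psi_u)$. It is Lipschitz in $u$ with a fixed constant, so the convergence is uniform in $u$. It also holds under $P_{n,y}$.

The function $u\mapsto bJ(\psi_u)$ is the support function of $\Pi(bK)$.
Hence $\xi_n(z+\Delta)-\xi_n(z)$ is within $o_P(1)$ of $\Pi(bK)$, simultaneously for all allowed $\Delta$.
An allowed perturbation changes $\omega$ by $o(1)$, and for large $n$ it does not change $s$.
By~\eqref{eq:finite} and the symmetry of $K$, the classifier predicts
\begin{itemize}
\item $s$ on the whole ball if $\omega\le\tilde c_+(s\xi_n)-b\sqrt\lambda-o_P(1)$;
\item $-s$ on the whole ball if $\omega>1-\tilde c_-(s\xi_n)+b\sqrt\lambda+o_P(1)$.
\end{itemize}
Therefore $\liminf\rob(f_n)\ge\rob-\lambda'-b\sqrt\lambda$.

Given $\delta>\delta^*$, apply this to an optimal rule for some $\delta'\in(\delta^*,\delta)$ and let $\lambda\to0$. This gives $\liminf F_n(\delta)\ge F(\delta')$.
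Letting $\delta'\uparrow\delta$ and using Lemma~\ref{lem:upper} proves Theorem~\ref{thm:main}.\qed

\section{Proof of Theorem~\ref{thm:line}}\label{app:line}
We show that an adversary with $b=\infty$ can produce every shift. Only constant predictions then remain robust.

\begin{lemma}
The subspace $\bigcup_{t>0}tK$ is dense in $\HH$.
\end{lemma}

\begin{proof}
Let $\psi$ be orthogonal to $K$, and put $g_L=\iota_L^*\psi$.
In Step~2 of Lemma~\ref{lem:approx}, we have $\ip\psi{k_i}=0$ for $1<i<L$. So the distributional derivatives of $g_L$ in the interior sites vanish, and $g_L$ is a function of $(z_1,z_L)$.
For a bounded local $f$, it follows that
\[
\ip\psi f=\lim_L\E[g_LS_L(f)]=\lim_L\E[g_LY_L],\qquad Y_L=\E[S_L(f)\mid z_1,z_L].
\]
The norms $\|g_L\|$ are bounded, so it suffices to prove that $Y_L\to0$ in $L^2$.

By (A2), the chain drives every initial density in $L^2(\rho)$ to $1$ in $L^2(\rho)$. By approximation, it drives every initial density in $L^1(\rho)$ to $1$ in $L^1(\rho)$.
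Apply this to the conditional density of $z_1$ given $z_0$. We find that $z_0$ and $z_j$ become independent in total variation as $j\to\infty$. By the Markov property, so do $(z_i)_{i\le0}$ and $(z_i)_{i\ge j}$.

Remove from $S_L(f)$ the terms within $L^{1/4}$ of either end, which changes it by $o(1)$.
The remainder $S'$ is centered and bounded in $L^2$. The law of $(z_1,S',z_L)$ is within $o(1)$ in total variation of the product of its marginals. Hence $Y_L\to0$ in $L^1$.
The variables $S_L(f)^2$ are uniformly integrable, because $S_L(f)$ converges in law along with its variance. By Jensen's inequality, so are the $Y_L^2$.
Thus $Y_L\to0$ in $L^2$, and $\psi=0$.
\end{proof}

\paragraph{Upper bound.}
By Lemma~\ref{lem:upper}, we need only consider rules that satisfy~\eqref{eq:rule} for all $k\in\HH$.
Let $\alpha=\operatorname{ess\,inf}\varphi$ and $\alpha'=\operatorname{ess\,inf}(1-\varphi)$.
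For $t>\alpha$, take the union of the events $\{\varphi(W+k)<t\}$ over all finite rational combinations $k$ of an orthonormal basis.
It has positive probability and is invariant under those shifts. By the Gaussian zero--one law \citep[Section~2.5]{bogachev}, an event with this invariance has probability $0$ or $1$.
Hence $c_+\le\alpha$ almost surely, and likewise $c_-\le\alpha'$. This gives $\rob\le p(\alpha+\alpha')\le p$.

Write $\varphi=\alpha+(1-\alpha-\alpha')\varphi_0$ with $0\le\varphi_0\le1$. Then
\[
\err\ge(1-p)\alpha+p\alpha'+(1-\alpha-\alpha')\delta^*\ge\delta^*+(\alpha+\alpha')(1-p-\delta^*).
\]
The upper bound follows.

\paragraph{Lower bound.}
Fix $\alpha\in[0,1]$, and let $\omega$ and $s$ be as in Appendix~\ref{app:lower}. Predict $s$ if $\omega\le\alpha$ or $sS_n(h)>-\ell$, and predict $-s$ otherwise.
The error tends to $\alpha(1-p)+(1-\alpha)\delta^*$. Since $\eps_n\to0$, the robust accuracy is at least $p\alpha-o(1)$.
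Let $\alpha$ increase to $\min\{1,(\delta-\delta^*)/(1-p-\delta^*)\}$.\qed

\section{Proof of Theorem~\ref{thm:critical}}\label{app:critical}
Let $k^*$ be the point of $bK$ nearest to $2h$. This shift brings each class as close as possible to the other.

\paragraph{Upper bound.}
For a rule, put $\alpha_+=\E[1-\varphi(W+h)]$ and $\alpha_-=\E\varphi(W-h)$.
The means $h-k^*$ and $-h$ are at distance $r$. By~\eqref{eq:rule} and the Neyman--Pearson lemma,
\[
\E c_+(W+h)\le\E\varphi(W+h-k^*)\le T(\alpha_-).
\]
Similarly, $\E c_-(W-h)\le T(\alpha_+)$. Since $T$ is concave and nondecreasing, and $p\ge1/2$,
\[
\rob\le T\big(p\alpha_-+(1-p)\alpha_+\big)\le T\Big(\frac p{1-p}\big((1-p)\alpha_-+p\alpha_+\big)\Big)=T\Big(\frac{p\,\err}{1-p}\Big).
\]

\paragraph{Lower bound.}
Let $u=(\delta-\delta^*)/(1-p)$. If $u\ge1$, use the constant rule $(1,1,0)$.
If $u<1$ and $r=0$, mix that rule, with weight $u$, with the rule $(\varphi^*,0,0)$.

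Now let $r>0$. Put $e=(2h-k^*)/r$, $A=\ip he$ and $B=\ip{k^*}e$, so that $2A-B=r$.
Since $k^*$ is a projection and $K$ is symmetric, $|\ip ke|\le B$ for all $k\in bK$. Hence
\[
\varphi=\max\{\varphi^*,\mathbf 1\{W(e)>t\}\},\qquad c_+=\mathbf 1\{W(e)>t+B\},\qquad c_-=0
\]
is a rule. For $u<1$, choose $t$ with $\Phi(-t-A)=u$. Then $\err\le\delta^*+(1-p)u=\delta$ and $\rob=p\,\Phi(A-B-t)=p\,T(u)$.

\paragraph{The threshold.}
If $b\ge b_c$, then $T(u)\le u$, and the upper bound gives~\eqref{eq:old}.
If $b<b_c$, then $r>0$. Take $\varphi=\mathbf 1\{W(e)>-t\}$, $c_+=\mathbf 1\{W(e)>B-t\}$ and $c_-=0$.
With $q=\Phi(A-t)$ and $q'=\Phi(A-t-r)$, this rule has
\[
\err\le\delta_t:=(1-p)(1-q)+pq',\qquad \rob=p(1-q').
\]
Therefore $F(\delta_t)-p\delta_t/(1-p)\ge p\,\big(q-q'/(1-p)\big)$.
As $t\to\infty$, we have $q'/q\to0$ and $\delta_t\to1-p>\delta^*$. So~\eqref{eq:old} fails at $\delta_t$ for large $t$.\qed

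\paragraph{The examples.}
For~\eqref{eq:bc}, put $v(t)=\rho(t)^{-1}\int_t^\infty h\rho$, a continuous function. Integration by parts gives $\ip h\psi=\E[v(z_0)\partial\psi]$ for all $\psi\in\Sm$ when $v$ is bounded. This proves $b_c\le2\sup|v|$.
The same identity holds for any $v$ when $\psi=\psi(z_0)$ has a compactly supported derivative. Concentrating that derivative near a point proves the reverse inequality.

For $h=az_0z_1$ with $a>0$ and Gaussian white noise, take $\psi=g(z_0)g(z_1)$, where $g$ rises smoothly from $0$ to $1$ on $[t,t+1]$.
Gaussian integration by parts gives $\E g'=\E[z_0g(z_0)]\ge t\,\E g$.
Also $\ip h\psi=a(\E g')^2$ and $\E|\partial\psi|\le2\,\E g\,\E g'$. Thus $b_c\ge at$ for every $t$.

\section{Proof of Theorem~\ref{thm:best}}\label{app:best}
We compare the common shift of all features with the best attack on the Bayes classifier. Put $A=a|\beta|$, $B=b|\beta|$ and $e=\beta/|\beta|$.

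\begin{lemma}\label{lem:beta}
We have $\beta\in K$ and $J(\beta)\ge|\beta|^2$, with equality if and only if $\partial\beta\ge0$ everywhere.
\end{lemma}

\begin{proof}
The function $\partial\beta$ is continuous and depends only on $(z_{-1},z_0,z_1)$. Pushes have compact support, so~\eqref{eq:ibp} also holds for $\psi=\beta$.

Take smooth compactly supported cutoffs $0\le\chi_j\le1$ of $(z_{-1},z_0,z_1)$, equal to $1$ on the ball of radius $j$, whose gradients tend to $0$ uniformly.
The push with velocity $\chi_j$ has score $\chi_j\beta-\partial_{z_0}\chi_j$, which converges to $\beta$ in $L^2$, hence in $\HH$. So $\beta\in K$ and $\E[\chi_j\partial\beta]\to|\beta|^2$.

If $\partial\beta\ge0$, then every velocity $v$ satisfies $\E[v\,\partial\beta]\le\E[\chi_j\partial\beta]$ for large $j$. Thus $J(\beta)=|\beta|^2$.
Otherwise, take a nonzero smooth bump $0\le\zeta\le1$ supported where $\partial\beta<0$. The velocities $\chi_j-\zeta$ show that $J(\beta)\ge|\beta|^2-\E[\zeta\,\partial\beta]>|\beta|^2$.
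\end{proof}

\paragraph{The inequality.}
By the lemma, $te\in bK$ for $|t|\le B$. Given a rule, integrate out the component of $W$ orthogonal to $e$, and then mollify.
With an arbitrarily small change in $\err$ and $\rob$, we obtain continuous functions on $\R$ such that $c_+(x)\le\varphi(x+t)\le1-c_-(x)$ for all $x$ and all $|t|\le B$.

For $u\in(0,1)$, the classifier that predicts $+1$ on $E_u=\{\varphi>u\}$ is robustly $+1$ on $\{c_+>u\}$ and robustly $-1$ on $\{c_-\ge1-u\}$.
Let $q_+$ and $q_-$ be its accuracies on the classes $\N(A,1)$ and $\N(-A,1)$.
The Gaussian isoperimetric inequality says that the $B$-neighborhood of a set of measure $q$ has measure at least $\Phi(\Phi^{-1}(q)+B)$ \citep{bogachev}.
So the two robust accuracies are at most $\Phi(\Phi^{-1}(q_\pm)-B)$, and thresholds attain these bounds.
By the Neyman--Pearson lemma, the threshold with the same $q_+$ has at least the same $q_-$.
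Hence some point of~\eqref{eq:curve} has no larger error and no smaller robust accuracy than $E_u$.
Averaging over $u$ and using concavity gives $F\le\Gamma_{A,B}$ on $(\delta^*,\infty)$. The endpoint $\delta^*$ is treated below.

\paragraph{The equality case.}
Let $B'=bJ(e)\in[B,\infty]$. By Lemma~\ref{lem:beta}, $B'=B$ exactly when $\partial\beta\ge0$ everywhere.
In that case,
\[
\big(\mathbf 1\{W(e)>t\},\ \mathbf 1\{W(e)>t+B\},\ \mathbf 1\{W(e)\le t-B\}\big)
\]
is a rule for every $t$. These rules realize all the points~\eqref{eq:curve}, so $F\ge\Gamma_{A,B}$.

In general, a rule with error $\delta^*$ has $\varphi=\mathbf 1\{W(e)>t^*\}$, where $t^*=-\ell/A$.
By~\eqref{eq:rule}, the largest admissible $c_+$ and $c_-$ are then $\mathbf 1\{W(e)>t^*+B'\}$ and $\mathbf 1\{W(e)\le t^*-B'\}$. So
\[
F(\delta^*)=p\,\Phi(A-B'-t^*)+(1-p)\,\Phi(A-B'+t^*)\le\Gamma_{A,B}(\delta^*),
\]
and the inequality is strict if $B'>B$. In that case it stays strict on an interval to the right of $\delta^*$, because $F$ is continuous and $\Gamma_{A,B}$ is nondecreasing.\qed

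\end{document}
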